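# THE EXACT VALUE OF A PRIORI INFORMATION IN TWO-STAGE SOLVING OF REGRESSION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gordinsky's quasi-estimator removes a fixed fraction of the least squares risk, at every noise level, with one bit of additional information. That bit depends on the errors. We determine what can be guaranteed when the information is a priori, that is, when it is one of $M$ answers to a fixed question about the coefficients alone. The errors are normal, and their standard deviation lies in an interval whose ends have ratio $R$. For fixed $M\ge2$ and $R\to\infty$, the fraction of the risk of a linear function of the coefficients that can be removed uniformly is at most
$$(1+o(1))\,\frac{8\ln R}{(M-1)R^{2/(M-1)}}.$$
An explicit procedure attains this bound, with its constant, if the noise level is revealed at the estimation stage or the number of residual degrees of freedom grows faster than $\ln^3R$. Under the same condition we find the order for the total quadratic risk in every fixed dimension, and the sharp value for a randomly drawn question. For a linear function the latter is asymptotically $\ln M/\ln R$.

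## 1 Introduction

We work with the normal regression model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\qquad \beta\in\mathbb R^k,\tag{1}$$
where $X$ has rank $k$ and $\nu=n-k\ge1$. Denote by $b$ the least squares (OLS) estimator, by $e$ the residual vector, and put $s^2=e^Te/\nu$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $(X^TX)^{-1}$, with orthonormal eigenvectors $z_i$, and let $p_i=\lambda_i/\sum_j\lambda_j$. The quadratic risk of $b$ is $\sigma^2\sum_i\lambda_i$. The *gain* of an estimator is one minus the ratio of its risk to the OLS risk.

Gordinsky [1] forms two estimates $b\pm c\,s\,z_1$ and selects one of them according to the sign of $z_1^T(b-\beta)$. With the best $c$, the gain at every $\beta$ and $\sigma$ is
$$c_\nu p_1,\qquad c_\nu=\frac{\nu}{\pi}\,\frac{\Gamma^2((\nu+1)/2)}{\Gamma^2((\nu+2)/2)}\longrightarrow\frac2\pi\quad(\nu\to\infty).\tag{2}$$
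He stresses that the selection costs one bit, and proposes a priori knowledge as a source of it. However, the required sign depends on $\varepsilon$. How much of (2) can be guaranteed by finitely many bits about $\beta$ itself?

Call any function $J:\mathbb R^k\to\{1,\dots,M\}$ a *question*. Asking for the signs of the coefficients is an example with $M=2^k$. A two-stage procedure consists of a question and arbitrary estimators $b_1(Y),\dots,b_M(Y)$, and its result is $b_{J(\beta)}(Y)$. This includes every rule that uses both the answer and the data to choose between Gordinsky's alternatives.

The question is fixed in advance, knowing only that $\sigma_0\le\sigma\le R\sigma_0$. Define
$$G(M,R)=\sup_{J,\,b_1,\dots,b_M}\ \inf_{\beta\in\mathbb R^k,\ \sigma_0\le\sigma\le R\sigma_0}\text{gain}$$
for the total quadratic risk. Define $G_a(M,R)$ in the same way for the squared error in $a^T\beta$, where $a\ne0$.

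Our upper bounds on the gain hold for every $n$, even if the estimators are told $\sigma$. Our constructions require the following condition.

**(S)** *Either $\sigma$ is revealed to the estimators $b_j$ (but not to $J$), or $\nu/\ln^3R\to\infty$.*

Fix $k$ and $M\ge2$, and let $R\to\infty$; the design may vary with $R$. Put
$$g_M(R)=\frac{8\ln R}{(M-1)R^{2/(M-1)}}.\tag{3}$$
The main result (Propositions 3 and 6) is that, under (S),
$$G_a(M,R)\sim g_M(R),\qquad (1-o(1))\,p_1\le\frac{G(M,R)}{g_M(R)}\le16k^2+o(1).\tag{4}$$
Thus, for a linear function, the best possible a priori bit is worth asymptotically $8\ln R/R^2$. If the question may be drawn at random, the guaranteed gain in total risk is at most $p_1\ln M/\ln R$, and this is asymptotically sharp under (S) (Proposition 7).

Selection by an oracle that sees both the parameter and the data is now studied as list estimation (cf. [2], [3]). Its minimax risk for known spherical Gaussian noise is given in [3, Proposition 1]. Information about the parameter alone belongs instead to the Wyner–Ziv setting [4]. The closest statistical work known to us is [5], which bounds the Bayes risk when a helper quantizes the parameter. There the helper's rule may depend on the sample size, whereas here one rule must serve a whole range of precisions.

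For one long interval and one noise level, the sharp gain is due to Bickel [6] and Levit [7]. We use their squared-cosine prior and the associated tangent correction. We know of no earlier determination of either the rate or the constant in (4).

The argument is as follows. A set on which OLS can be uniformly improved must have a hole in every sufficiently large window. Nesting the holes of the $M$ sets $\{J=j\}$ at $M$ noise levels gives the upper bound. To attain it, we construct a pattern that excludes at most one answer at each point, and superpose $M-1$ dilations of this pattern.

## 2 A priori information and its limits

We first pass to canonical form. Take $\sigma_0=1$, $\theta_i=z_i^T\beta/\sqrt{\lambda_i}$ and $T_i=z_i^Tb/\sqrt{\lambda_i}$. Up to a constant factor in the loss, the problem becomes
$$T\sim N(\theta,\sigma^2I_k),\qquad 1\le\sigma\le R,\qquad \text{loss}=\sum_ip_i(\hat\theta_i-\theta_i)^2.\tag{5}$$
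The OLS risk is now $\sigma^2$, and $s$ is independent of $T$. At a given $\sigma$, conditioning an estimator on $T$ does not increase its risk. For upper bounds on the gain it therefore suffices to consider functions of $T$ and $\sigma$.

Estimation of $a^T\beta$ reduces to (5) with $k=1$. Normalize $a$ by $a^T(X^TX)^{-1}a=1$. Every scalar procedure can be applied to $\theta=a^T\beta$ and $T=a^Tb$. Conversely, on the line $\beta=\theta(X^TX)^{-1}a$, this $T$ is sufficient for each given $\sigma$.

Below, $\varphi_t$ is the $N(0,t^2I_k)$ density, cubes are open with sides parallel to the axes, and $I_i(f)=\int(\partial_if)^2/f$. We use Brown's identity [8]: for $\sigma=1$ and a finite prior measure $\Pi$ with finite second moment, the least integrated risk is
$$\Pi(\mathbb R^k)-\sum_ip_iI_i(\Pi*\varphi_1).\tag{6}$$

Put $\kappa_1=\pi$ and $\kappa_k=0.8/k$ for $k\ge2$. We need an auxiliary fact on positive quadrature, for which no novelty is claimed; the duality argument is standard (cf. [9]). We give the proof because $\kappa_1$ enters the constant in (3).

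**PROPOSITION 1.** *Let $F\subset\mathbb R^k$ be closed, have period $W$ in each coordinate, and meet every cube of side $\ell$. Put $\tau=\kappa_k/\ell$. Then $F$ carries a nonnegative periodic measure $\mu$, of mass $W^k$ per period cell, whose Fourier coefficients vanish at all frequencies $0<|\xi|\le\tau$.*

**Proof.** Suppose not. Separate the origin from the compact convex hull of the vectors $(\cos\xi^Tx,\sin\xi^Tx)_\xi$, $x\in F$. This gives a real periodic trigonometric polynomial $f$, with frequencies $|\xi|\le\tau$, that is positive on $F$ and has negative mean. We show that its mean must be nonnegative.

Let $k\ge2$. Every $x$ is within $\ell/2$, in each coordinate, of a point of $F$. By Taylor's formula, the negative part of $f$ satisfies
$$f_-(x)\le\sum_{\alpha\ne0}(\ell/2)^{|\alpha|}\,|\partial^\alpha f(x)|/\alpha!.$$
Bernstein's inequality $\|\partial_if\|_1\le\tau\|f\|_1$ on a period cell gives
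$$\|f_-\|_1\le(e^{0.4}-1)\|f\|_1\le\tfrac12\|f\|_1.$$
Hence the mean is nonnegative.

Let $k=1$, and rescale so that $W=2\pi$. The degree $d$ of $f$ satisfies $1\le d\le\tau$. A maximal nondegenerate arc on which $f\le0$ misses $F$, so its length $l$ is at most $\pi/d$. If its centre is $c$, associate with it the factor $\cos(l/2)-\cos(x-c)$.

Dividing $f$ by all these factors leaves a nonnegative trigonometric polynomial. By the Fejér–Riesz theorem, this quotient is a positive multiple of a product of factors $t-\cos(x-c)$ with $t\ge1$. Thus, with $h=\pi/(2d)$,
$$f(x)=C\prod_{j=1}^d\big(r_j+\cos h-\cos(x-c_j)\big),\qquad C>0,\quad r_j\ge0.$$
Expand in the $r_j$ and use $\cos h-\cos y=2\sin\frac{y+h}2\sin\frac{y-h}2$. Then $f$ is a nonnegative combination of products $P(x+h)P(x-h)$, where each $P(x)=\sum_mP_me^{imx}$ is real, $m\in\frac12\mathbb Z$ and $|m|\le d/2$. The mean of such a product is $\sum_m|P_m|^2\cos(2mh)$. It is nonnegative because $|2mh|\le\pi/2$. ∎

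We can now convert a gain into a hole. Throughout the paper, $\Lambda=\ln(1/g)$.

**PROPOSITION 2.** *Fix $k$ and $0<\delta<1$, and let $g>0$ be sufficiently small in terms of $k$ and $\delta$. Suppose that, at a given $\sigma$, an estimator in (5) has gain at least $g$ at every point of a set $A$. Put*
$$W=(1+\delta)\frac{2\pi\sigma}{\sqrt g},\qquad \ell=\frac{\kappa_k\sigma}{(1+\delta)\sqrt\Lambda}.\tag{7}$$
*Then every cube of side $W$ contains a cube of side $\ell$ disjoint from $A$.*

**Proof.** Take $\sigma=1$ and centre the given cube $Q$ at the origin. Risk is lower semicontinuous by Fatou's lemma, so we may assume that $A$ is closed.

Suppose that $A$ meets every subcube of side $\ell$. Apply Proposition 1 to the periodic extension of $(A\cap Q)\cup\partial Q$. We obtain a measure $\mu$ with $\tau=(1+\delta)\sqrt\Lambda$. The estimates below, as $g\to0$, depend only on $k$ and $\delta$.

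*Step 1: smoothing $\mu$.* Put $v=\sqrt\Lambda$, $\gamma=v^2/(1+v^2)$ and $U=\mu*\varphi_{\sqrt\gamma}$. We claim that
$$\|U-1\|_\infty+\|\nabla U\|_\infty=o(\sqrt g).\tag{8}$$

Let $\mu'$ be $\mu$ dilated by $\tau$ and normalized to mean density one. Its nonzero frequencies have $|\xi|>1$. Choose an even Schwartz probability density $K_0$ whose Fourier transform is supported in the unit ball, and put $K=K_0*\varphi_1$. Then $\mu'*K=1$ and
$$K(x)=\varphi_1(x)\int K_0(y)\cosh(x^Ty)\,e^{-|y|^2/2}dy\ge c\,\varphi_1(x).$$
So $V=\mu'*\varphi_1-1$ is bounded by a constant depending only on $k$. Moreover,
$$U(x/\tau)-1=(V*\varphi_t)(x),\qquad t^2=\gamma\tau^2-1=(1+\delta)^2\Lambda+O(1).$$

Choose $(1+\delta)^{-1}<r<r'<1$ and a smooth $\chi$ equal to $0$ for $|\xi|\le r'$ and to $1$ for $|\xi|\ge1$. Define $\psi_t$ by $\hat\psi_t(\xi)=\chi(\xi)e^{-t^2|\xi|^2/2}$. Since all frequencies of $V$ have $|\xi|>1$, we have $V*\varphi_t=V*\psi_t$.

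The Cauchy–Schwarz inequality and Plancherel's theorem give $\|\psi\|_1\le C\|\hat\psi\|_{H^k}$. Therefore $\|\psi_t\|_1+\|\nabla\psi_t\|_1\le Ce^{-r^2t^2/2}$. The left side of (8) is thus $O(\tau g^{r^2(1+\delta)^2/2})$, which proves the claim.

*Step 2: the prior.* Put $W'=(1+\delta/2)2\pi/\sqrt g$. Let
$$w(y)=\prod_i\frac2{W'}\cos^2\frac{\pi y_i}{W'}$$
on the centred cube of side $W'$, and $w=0$ elsewhere. Then $I_i(w)=4\pi^2/W'^2=g/(1+\delta/2)^2$.

Take $\Pi(d\theta)=(w*\varphi_v)(\theta)\,\mu(d\theta)$. Completing the square in the product of the two normal densities gives
$$m(x):=(\Pi*\varphi_1)(x)=\int w(x-z)\,U\big(x-(1-\gamma)z\big)\,\varphi_{\sqrt{1+v^2}}(z)\,dz.$$
By (8), the total mass $Z$ of $\Pi$ is $1+o(1)$. Convexity of Fisher information, followed by Minkowski's inequality, yields
$$I_i(m)\le\sup U\left(\sqrt{I_i(w)}+\frac{\|\partial_iU\|_\infty}{\inf U}\right)^2=\frac{(1+o(1))\,g}{(1+\delta/2)^2}.\tag{9}$$

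*Step 3: comparison of risks.* Clip each coordinate of the estimator to $[-W/2,W/2]$. Its risk remains at most $1-g$ on $A\cap Q$, which carries all the mass of $\Pi$ in $Q$.

Outside $Q$ the risk is at most $(W+|\theta|)^2$, while
$$(w*\varphi_v)(\theta)\le\exp\{-(1-W'/W)^2|\theta|_\infty^2/(2\Lambda)\}.$$
Each period cell has $\mu$-mass $W^k$, and $W^2/\Lambda$ has order $1/(g\Lambda)$. Summing over the cells shows that the exterior of $Q$ contributes $o(g)$ to the integrated risk. Now (6) gives
$$Z-\sum_ip_iI_i(m)\le(1-g)Z+o(g).$$
For small $g$ this contradicts (9). ∎

The next step is a quantitative form of Baire's nested-ball argument.

**PROPOSITION 3.** *Fix $k$ and $M\ge2$. As $R\to\infty$, uniformly in $n$, $X$ and $a$, and even if the estimators are told $\sigma$,*
$$G_a(M,R)\le(1+o(1))\,g_M(R),\qquad G(M,R)\le(16k^2+o(1))\,g_M(R).$$

**Proof.** Fix $0<\delta<1$ and suppose that a procedure guarantees the gain
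$$g=(1+\delta)^5(\pi/\kappa_k)^2g_M(R).$$
Here $\Lambda\sim2\ln R/(M-1)$, so the ratio $\rho=W/\ell$ in (7) satisfies
$$\rho^2=(1+\delta)^4\,\frac{4\pi^2\Lambda}{\kappa_k^2\,g}\sim\frac{R^{2/(M-1)}}{1+\delta}.$$
For large $R$, all the noise levels $\sigma_j=R\rho^{1-j}$, $j=1,\dots,M$, therefore lie in $[1,R]$. The side $\ell$ at level $\sigma_j$ equals the side $W$ at level $\sigma_{j+1}$.

Start with a cube $Q_0$ of side $W$ at level $\sigma_1$. Successively for $j=1,\dots,M$, apply Proposition 2 to the $j$-th estimator, the level $\sigma_j$ and the set $\{J=j\}$. It gives a cube $Q_j\subset Q_{j-1}$ on which $J\ne j$. On the nonempty cube $Q_M$ the question has no answer, a contradiction.

Finally let $\delta\to0$, noting that $\pi/\kappa_1=1$ and $(\pi/\kappa_k)^2\le16k^2$. ∎

*Remark.* No regularity of the question was needed. The proof uses only $M$ noise levels and the parameter values in the bounded cube $Q_0$.

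## 3 Choice of the best question

3.1 *Case study: a fixed question.*

We work in (5) with $k=1$. For a smooth periodic correction $h$, Stein's identity [10] gives
$$\text{gain of }T+h(T)=-2Eh'(T)-\sigma^{-2}Eh^2(T).\tag{10}$$
Fix $M\ge2$ and $0<\delta<1/10$. Constants in this subsection may depend on both. Put $\Omega=\pi(1+\delta)$ and $\omega=\pi/(1+5\delta)$.

**PROPOSITION 4.** *There exist sets $E_1,\dots,E_M\subset\mathbb R$ with pairwise disjoint complements, and a number $d>0$, such that for each $j$:*

*(i) some real trigonometric polynomial $f_j$, with zero mean and frequencies in $[-\Omega,\Omega]$, satisfies $f_j\ge1$ on $E_j$;*

*(ii) some smooth periodic function $q_j$ satisfies $2q_j'+q_j^2=-4\omega^2$ at all points within distance $d$ of $E_j$.*

**Proof.** Put $c=\sin\pi\delta$. Choose an integer $m\ge1$ with
$$\cos^{2m}\frac{\pi}{2M}<\frac{c}{4(2m+1)},$$
and then an even integer $P\ge2m/\delta$. The functions
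$$w_j(x)=\cos^{2m}\big(\pi(x/P-j/M)\big)$$
have frequencies in $[-\pi\delta,\pi\delta]$ and common mean $\bar w=4^{-m}\binom{2m}m\ge1/(2m+1)$. Define
$$f_j(x)=2-\frac{2\,w_j(x)(c-\cos\pi x)}{c\bar w},\qquad N_j=\{f_j<1\}.$$
Since $w_j\cos\pi x$ has mean zero, so does $f_j$. Its frequencies lie in $[-\Omega,\Omega]$.

On $N_j$ we have $w_j>c\bar w/4$. By the choice of $m$, the distance from $x/P-j/M$ to the integers is then less than $1/(2M)$. Hence the $N_j$ are pairwise disjoint. They also lie in $\{\cos\pi x<c\}$.

Choose disjoint nonempty open intervals $D_1,\dots,D_M$ in $(\frac12-2\delta,\frac12-\delta)$, and put $B_j=(D_j\cup-D_j)+2\mathbb Z$. These sets are pairwise disjoint and lie in $\{\cos\pi x>c\}$. Thus the sets
$$E_j=\mathbb R\setminus(N_j\cup B_j)$$
have disjoint complements and satisfy (i).

The components of $\mathbb R\setminus B_j$ are intervals of length less than $1+4\delta$. For small $d$, their closed $2d$-neighbourhoods are disjoint and shorter than $1+5\delta$. On the $d$-neighbourhood of a component with midpoint $x_0$, put
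$$q_j(x)=-2\omega\tan\big(\omega(x-x_0)\big).$$
Extend $q_j$ smoothly with period 2. Differentiation gives (ii). ∎

Property (ii) will give a gain when the noise is small, and property (i) when it is large. Put
$$u_-=\frac{(1+7\delta)\sqrt g}{2\pi},\qquad u_+=\frac{\sqrt\Lambda}{\pi(1+2\delta)}.$$

**PROPOSITION 5.** *Let $\eta=\eta(g)\ge0$ satisfy $\eta\Lambda\to0$ as $g\to0$. For small $g$, each $j$ and each $u\in[u_-,u_+]$, there is a correction $h_{j,u}$, with $|h_{j,u}|\le Cu$, whose gain is at least $(1+\delta)g$ whenever $\theta\in E_j$ and $|u^2/\sigma^2-1|\le\eta$.*

**Proof.** For $u\le u_0$, where $u_0\le1$ is a constant chosen below, take $h_{j,u}=u^2q_j$. By (10) and (ii), the gain is at least
$$u^2\big[4\omega^2-C\Pr(|T-\theta|>d)-C\eta\big].$$
For small $g$ we have $\sigma\le2u_0$. We can therefore fix $u_0$ so that, for small $g$, the bracket is at least $4\pi^2/(1+6\delta)^2$. Since $u\ge u_-$, the gain is then at least
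$$g\,(1+7\delta)^2/(1+6\delta)^2\ge(1+\delta)g.$$

For $u_0<u\le u_+$, write $f_j(x)=\sum_{\xi\ne0}c_\xi e^{i\xi x}$ and $C_0=\sum|c_\xi/\xi|$. Define
$$H_u(x)=\sum_{\xi\ne0}\frac{c_\xi}{i\xi}\,e^{\xi^2u^2/2}e^{i\xi x},\qquad \alpha(u)=\frac{u^2e^{-\Omega^2u^2}}{C_0^2},\qquad h_{j,u}=-\alpha(u)H_u.$$
Then $|H_u|\le C_0e^{\Omega^2u^2/2}$, so $h_{j,u}^2\le\alpha(u)u^2\le Cu^2$. Also
$$EH_u'(T)=\sum c_\xi e^{\xi^2(u^2-\sigma^2)/2}e^{i\xi\theta}=f_j(\theta)+O(\eta\Lambda).$$
By (10) and (i), the gain is at least
$$\alpha(u)\big(2-O(\eta\Lambda)-u^2/\sigma^2\big)\ge\alpha(u)/2.$$

The function $\alpha$ is unimodal, so its minimum on $[u_0,u_+]$ is at an endpoint. The value $\alpha(u_0)$ is a positive constant. The value $\alpha(u_+)$ is a constant times $\Lambda g^{(1+\delta)^2/(1+2\delta)^2}$. Both exceed $2(1+\delta)g$ for small $g$. ∎

**PROPOSITION 6.** *Fix $M\ge2$ and assume (S). As $R\to\infty$,*
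$$G_a(M,R)\ge(1-o(1))\,g_M(R),\qquad G(M,R)\ge(1-o(1))\,p_1\,g_M(R).$$

**Proof.** Take
$$g=\frac{g_M(R)}{(1+\delta)(1+2\delta)^2(1+7\delta)^2},\qquad \rho=\frac{u_+}{u_-}.$$
Then $\rho^2\sim(1+\delta)R^{2/(M-1)}$, so $\rho^{M-1}\ge R$ for large $R$. Put $\ell_r=\rho^{r-1}/u_-$ for $r=1,\dots,M-1$. The intervals $[\ell_ru_-,\ell_ru_+]=[\rho^{r-1},\rho^r]$ cover $[1,R]$.

Define the question by
$$J(\theta)=\min\{j:\ \theta/\ell_r\in E_j\ \text{ for all } r=1,\dots,M-1\}.\tag{11}$$
The complements of the $E_j$ are disjoint, so each $r$ excludes at most one $j$. At least one of the $M$ answers remains, and (11) is well defined.

Let $\hat\sigma=\sigma$ if $\sigma$ is revealed. Otherwise let $\hat\sigma$ be $s$ clipped to $[1,R]$. Take the least $r$ with $\hat\sigma/\ell_r\in[u_-,u_+]$, and form the alternatives
$$\hat\theta_j=T+\ell_r\,h_{j,\hat\sigma/\ell_r}(T/\ell_r).\tag{12}$$
If $\sigma$ is revealed, Proposition 5 and rescaling show that $\hat\theta_{J(\theta)}$ has gain at least $g$.

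Otherwise put $\eta=(\nu\Lambda)^{-1/4}$. By (S), $\eta\Lambda\to0$ and $\nu\eta^2/\Lambda\to\infty$. Condition on $s$. If $|s^2/\sigma^2-1|\le\eta$, the same inequality holds for $\hat\sigma$, and the conditional gain is at least $(1+\delta)g$.

By the standard chi-square tail bound, the opposite event has probability at most $2e^{-\nu\eta^2/8}=o(g^2)$. On it, the conditional risk divided by $\sigma^2$ is at most $(1+C\hat\sigma/\sigma)^2$. Since $\hat\sigma\le\max(s,\sigma)$ and $E(s/\sigma)^4\le3$, the Cauchy–Schwarz inequality bounds its contribution by $o(g)$. The gain is again at least $g$ for large $R$.

Letting $\delta\to0$ proves the first assertion. For the second, apply (11) and (12) to the first canonical coordinate and estimate the others by OLS. ∎

Propositions 3 and 6 together prove (4).

3.2 *Case study: a question drawn at random.*

Now let $\Xi$ be a random element with a fixed law, observed by the statistician. The answer $J\in\{1,\dots,M\}$ is drawn from a distribution depending measurably on $(\beta,\Xi)$ and not on $\sigma$. The pair $(\Xi,J)$ is independent of $\varepsilon$, and the risk is averaged over it. This covers, for example, a fallible expert who has not seen the data.

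We use the identity of Guo, Shamai and Verdú [11]. If $\theta$ has finite second moment and $T_t=\theta+t^{-1/2}N(0,I_k)$ with independent noise, then the derivative in $t$ of the mutual information $\mathcal I(\theta;T_t)$ is half the minimum mean squared error. Integrating this identity over many noise scales is also the idea behind [12]. The construction below uses the familiar dithered cosets of Wyner–Ziv coding (cf. [13]), with a random period.

**PROPOSITION 7.** *For every $R>1$, even if the estimators are told $\sigma$, a random question with $M$ answers guarantees a gain in total risk of at most $p_1\ln M/\ln R$. For fixed $M\ge2$ and $R\to\infty$, the gain $(1-o(1))\,p_1\ln M/\ln R$ is attainable under (S). For a linear function, both statements hold with $p_1$ replaced by 1.*

**Proof.** Suppose that the gain $g$ is guaranteed, and give $\theta$ the prior $N(0,v^2I_k)$. The minimum mean squared error of $\theta_i$ given $T_t$ is $m(t)=1/(t+v^{-2})$. Let $m_i(t)\le m(t)$ be the corresponding error given $(T_t,\Xi,J)$.

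The noise is independent of $(\theta,\Xi,J)$, and $\Xi$ is independent of $T_t$. Hence
$$\mathcal I(\theta;T_t)-\mathcal I(\theta;T_t\mid\Xi,J)=\mathcal I(J;T_t\mid\Xi)\in[0,\ln M].$$
Apply the identity of [11] to both terms on the left. Since $\sum_ip_im_i(t)\le(1-g)/t$ for $R^{-2}\le t\le1$, we obtain
$$2p_1\ln M\ge p_1\int_{R^{-2}}^1\sum_i\big(m(t)-m_i(t)\big)dt\ge\int_{R^{-2}}^1\Big(m(t)-\frac{1-g}t\Big)dt.$$
As $v\to\infty$, the last integral tends to $2g\ln R$. This proves the bound.

For attainment it suffices to take $k=1$. Fix $B>0$ and let $\Xi=(\ell,\zeta)$, where $\ln\ell$ is uniform on $[-B,\ln R+B]$ and $\zeta$ is independently uniform on $[0,1)$. Let $J=j$ when $\theta/\ell+\zeta$ modulo 1 lies in $[(j-1)/M,j/M)$.

Given $\ell$, and for every $\theta$, the observable variable
$$x=T/\ell+\zeta-(J-1)/M\pmod1$$
has density $f_{\sigma/\ell}$. Here $f_u$ is the convolution, on the circle, of the uniform density on $[0,1/M)$ with $N(0,u^2)$. With $\hat\sigma$ as before, put $u=\hat\sigma/\ell$. Use the estimate $T+\ell u^2(\ln f_u)'(x)$ if $|\ln u|\le B$, and $T$ otherwise.

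If $\hat\sigma=\sigma$ and $|\ln u|\le B$, then (10) and integration by parts show that the gain given $\ell$ is $u^2I(f_u)$, where $I$ is Fisher information on the circle. The variable $\ln u$ is uniform on an interval of length $\ln R+2B$ containing $[-B,B]$. The overall gain is therefore
$$\frac1{\ln R+2B}\int_{e^{-B}}^{e^B}uI(f_u)\,du.\tag{13}$$
By de Bruijn's identity, $uI(f_u)$ is the derivative in $u$ of the entropy of $f_u$. This entropy increases from $-\ln M$ to $0$, so the integral tends to $\ln M$ as $B\to\infty$.

If $\sigma$ is estimated, condition on $s$. By (10), the integral in (13) is replaced by $\Psi_B(\hat\sigma/\sigma)$, where $\Psi_B$ is continuous, does not depend on $R$, and satisfies $|\Psi_B(y)|\le C_B(1+y^2)$. Under (S), $\hat\sigma/\sigma\to1$ in $L^4$ uniformly in $\sigma$. Hence $E\Psi_B(\hat\sigma/\sigma)\to\Psi_B(1)$ uniformly. Let $R\to\infty$ and then $B\to\infty$. ∎

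*Remark.* The design factor $p_1$ is the same as in (2). Consequently, to guarantee Gordinsky's gain with a priori information, fixed or random, one needs
$$M\ge R^{c_\nu}$$
possible answers, whatever the design. If $\sigma$ is unrestricted, no finite $M$ guarantees a positive gain.

## 4 Conclusion

Under normal errors and condition (S), the value of one bit for estimating a linear function depends on how the bit is obtained. Gordinsky's bit, which depends on the errors, gives a gain that does not decrease with $R$. The best randomly drawn question about the coefficients guarantees asymptotically $\ln2/\ln R$. The best fixed question guarantees asymptotically $8\ln R/R^2$.

These are guarantees over all $\beta$. They do not exclude large gains at particular values, or on the short intervals simulated in [1]. Two matters remain open for fixed questions: the exact constant for the total risk when $k\ge2$, and attainability of (3) with a bounded number of residual degrees of freedom.

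## References

1. A. Gordinsky, Quasi-estimation as a basis for two-stage solving of regression problem, arXiv:1010.0959 (2010).
2. N. Zlatanov, A. Gohari, F. Shahrivari, M. Rudakov, List estimation, arXiv:2603.25280 (2026).
3. N. Merhav, Lower bounds for list estimation, arXiv:2612.38721 (2026).
4. A. D. Wyner, J. Ziv, The rate-distortion function for source coding with side information at the decoder, *IEEE Trans. Inform. Theory* 22 (1976), 1–10.
5. M. Wetterwald, O. Shayevitz, M. Wigger, Estimation with quantized parameter side-information, arXiv:2610.11960 (2026).
6. P. J. Bickel, Minimax estimation of the mean of a normal distribution when the parameter space is restricted, *Ann. Statist.* 9 (1981), 1301–1309.
7. B. Ya. Levit, On asymptotic minimax estimates of the second order, *Theory Probab. Appl.* 25 (1980), 552–568.
8. L. D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Ann. Math. Statist.* 42 (1971), 855–903.
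9. H. N. Mhaskar, F. J. Narcowich, J. D. Ward, Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature, *Math. Comp.* 70 (2001), 1113–1130.
10. C. Stein, Estimation of the mean of a multivariate normal distribution, *Ann. Statist.* 9 (1981), 1135–1151.
11. D. Guo, S. Shamai, S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, *IEEE Trans. Inform. Theory* 51 (2005), 1261–1282.
12. Y. Wu, S. Verdú, MMSE dimension, *IEEE Trans. Inform. Theory* 57 (2011), 4857–4879.
13. R. Zamir, S. Shamai, U. Erez, Nested linear/lattice codes for structured multiterminal binning, *IEEE Trans. Inform. Theory* 48 (2002), 1250–1276.
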